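# On the Size of Optimality Sets in Fixed Budget Bandit Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed budget best arm identification, it is known that in general no algorithm attains the best possible error rate on every problem. We ask on how many problems one algorithm can attain that rate, and how many algorithms it takes to attain it everywhere. In every regular one-parameter exponential family except the Gaussian one, we show that each consistent algorithm is strictly suboptimal on almost every problem, and that a continuum of algorithms is needed. This holds for every task whose answer depends only on the order of the means. For best arm identification with $K\ge3$ Gaussian arms, exactly $K$ algorithms are needed, and at least $K-1$ are needed even to match the best non-adaptive procedure. We also bound the number of algorithms required to come within a factor $1+\varepsilon$ of these rates.

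## 1 Introduction

A bandit problem is a list of $K\ge2$ distributions, called arms, with means $\mu=(\mu_1,\dots,\mu_K)$. In each of $T$ rounds, an algorithm chooses an arm in view of its past observations and receives an independent sample from it. It then returns an answer $\hat i_T$ to a question about $\mu$.

We work in the framework of Degenne (2023). A *task* is a set $\mathcal D$ of problems, partitioned into finitely many nonempty open sets $\mathcal D_a$, at least two. The correct answer is $i^\star(\mu)=a$ on $\mathcal D_a$, and $i^\star$ is extended arbitrarily outside $\mathcal D$. We write $\mathrm{Alt}(\mu)$ for the set of problems in $\mathcal D$ whose answer differs from that of $\mu$.

An *algorithm* $\mathcal A$ is a sequence of possibly randomized procedures, one for each budget. It is *consistent* if its error probability tends to zero on every $\mu\in\mathcal D$. Its *rate* is
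$$r_{\mathcal A}(\mu)=\liminf_{T\to\infty}-\frac1T\log\mathbb P_{\mu,\mathcal A}\big(\hat i_T\ne i^\star(\mu)\big).$$

**Assumptions on the arms.** All arms belong to one non-degenerate exponential family with densities $e^{\xi x-\phi(\xi)}$. The family is regular, meaning that the interval on which $\phi$ is finite is open. There $\phi$ is real-analytic and $\phi''>0$. The means form an open interval $\mathcal M$. We write $\xi(u)$ for the natural parameter of the mean $u$, and $\mathrm{KL}(u,v)$ for the Kullback-Leibler divergence. The family is Gaussian exactly when $\phi$ is quadratic, and we then take the variance to be 1. Closures are taken in $\mathcal M^K$.

**Comparison tasks.** Each strict ordering of the means defines an open chamber of $\mathcal M^K$. A *comparison task* assigns an answer to each chamber, and $\mathcal D_a$ is the interior of the closure of the union of the chambers with answer $a$. Examples are best arm identification (BAI), finding the $m$ best arms, ranking the arms, and finding the arms that beat a control arm.

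### 1.1 Oracles and complexities

The *oracle difficulty* of a class $\mathcal C$ of algorithms is $H_{\mathcal C}(\mu)=1/\sup_{\mathcal A\in\mathcal C}r_{\mathcal A}(\mu)$. We write $H_c$ for the difficulty of the consistent algorithms. We write $H_{sp}$ for that of the static proportions algorithms, which sample in fixed positive proportions and return the empirical answer. We have $H_c\le H_{sp}$. A class *admits a complexity* if one of its members has rate $1/H_{\mathcal C}$ on all of $\mathcal D$.

Qin (2022) asked whether this happens in BAI. It does for two Gaussian arms (Kaufmann et al., 2016). Degenne (2023) proved that it does not for two Bernoulli arms or for many Gaussian arms. Goldberger (2026) proved that for all $K\ge3$ and all families, every algorithm loses a factor at least $1+(\log K)/8$ against $H_{sp}$ on some problem. Worst-case losses of this kind are also studied by Carpentier and Locatelli (2016), Komiyama et al. (2022) and Khair and Komiyama (2026).

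### 1.2 Optimality sets and covering numbers

These lower bounds produce some problem on which a given algorithm fails. They leave room for an algorithm that is optimal on most problems, or for two algorithms of which one is always optimal. To examine both possibilities, we define for a difficulty $H$ and $\varepsilon\ge0$ the *optimality set*
$$O_\varepsilon(\mathcal A,H)=\Big\{\mu\in\mathcal D:\ r_{\mathcal A}(\mu)\ge\frac1{(1+\varepsilon)H(\mu)}\Big\}.$$
In Degenne's terms, this is where the difficulty ratio of $\mathcal A$ is at most $1+\varepsilon$. On this set, $r_{\mathcal A}\ge(1-\varepsilon)/H$.

The *covering number* $N_\varepsilon(H)$ is the smallest cardinality of a set of consistent algorithms whose optimality sets cover $\mathcal D$. Consistency excludes the algorithms that always return the same answer. The consistent class admits a complexity if and only if $N_0(H_c)=1$.

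### 1.3 Contributions and structure of the paper

- Section 2 computes $H_c$ and collects our tools.
- Section 3 contains the main result. In any comparison task with non-Gaussian arms, $O_0(\mathcal A,H_c)$ has Lebesgue measure zero for every consistent $\mathcal A$.
- Section 4 obtains the covering numbers of BAI shown below, and bounds for $\varepsilon>0$. Only the first row was known. In the other rows, the results above give at best the lower bound 2.

| Arms | $N_0(H_c)$ | $N_0(H_{sp})$ |
|---|---|---|
| Gaussian, $K=2$ | $1$ | $1$ |
| Gaussian, $K\ge3$ | $K$ | $K-1$ or $K$ |
| Non-Gaussian, $K=2$ | continuum | continuum |
| Non-Gaussian, $K\ge3$ | continuum | countably infinite |

## 2 The two oracle difficulties

Our only probabilistic tool for lower bounds is the usual change of measure (Kaufmann et al., 2016), in the form used to prove Theorem 3 of Degenne (2023). The proofs for this section are in Appendix A.

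**Lemma 1.** *Let $\mathcal A$ be consistent, let $a$ be an answer and let $\lambda\in\mathrm{cl}(\mathcal D_a)$. There is a probability vector $\omega$ such that for all $\mu\in\mathcal D\setminus\mathcal D_a$,*
$$r_{\mathcal A}(\mu)\le\sum_k\omega_k\mathrm{KL}(\lambda_k,\mu_k).$$

**Two arms.** For $u>v$, let $x=x(u,v)$ be the point of $(v,u)$ at which $\mathrm{KL}(x,u)=\mathrm{KL}(x,v)$. The common value $C=C(u,v)$ is the Chernoff information. Set
$$w=w(u,v)=\frac{\xi(x)-\xi(v)}{\xi(u)-\xi(v)}\in(0,1).$$
The function $y\mapsto\mathrm{KL}(y,u)-\mathrm{KL}(y,x)$ is affine, has slope $\xi(x)-\xi(u)$, and equals $C$ at $y=x$. The same holds with $v$ in place of $u$. Hence for all $y\in\mathcal M$ and $\alpha\in[0,1]$,
$$\alpha\mathrm{KL}(y,u)+(1-\alpha)\mathrm{KL}(y,v)=C+\mathrm{KL}(y,x)-(\xi(u)-\xi(v))(\alpha-w)(y-x).\tag{1}$$
The infimum of the left side over $y$ is
$$f_\alpha(u,v)=\alpha\phi(\xi(u))+(1-\alpha)\phi(\xi(v))-\phi\big(\alpha\xi(u)+(1-\alpha)\xi(v)\big).$$
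By (1), $\max_\alpha f_\alpha=f_w=C$. For $\alpha\in(0,1)$, $f_\alpha$ is strictly increasing in $u$ and strictly decreasing in $v$. The same is therefore true of $C$.

**Static proportions.** In BAI with best arm $i$, Glynn and Juneja (2004) show that the static proportions $\omega$ have rate
$$\min_{k\ne i}\ \inf_y\big[\omega_i\mathrm{KL}(y,\mu_i)+\omega_k\mathrm{KL}(y,\mu_k)\big].\tag{2}$$
Its maximum over $\omega$ is $1/H_{sp}(\mu)$.

**Consistent algorithms.** For this larger class, the weighted sum of divergences is replaced by a maximum.

**Theorem 2.** *For every task and every $\mu\in\mathcal D$,*
$$\frac1{H_c(\mu)}=\inf_{\lambda\in\mathrm{Alt}(\mu)}\max_k\mathrm{KL}(\lambda_k,\mu_k),$$
*and some consistent algorithm has this rate at $\mu$. In a comparison task,*
$$\frac1{H_c(\mu)}=\min_\pi\ \max\{C(\mu_i,\mu_j):\ \mu_i>\mu_j,\ \pi\text{ puts }j\text{ above }i\},\tag{3}$$
*where $\pi$ ranges over the orderings whose answer is not $i^\star(\mu)$.*

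In BAI this gives $1/H_c(\mu)=C(\mu_{(1)},\mu_{(2)})$, where $\mu_{(1)}>\mu_{(2)}$ are the two largest means. For $K=2$ we recover the equality $H_c=H_{sp}$ of Kaufmann et al. (2016).

**Duels.** For BAI, an arm $i$ and $\alpha\in(0,1)$, define $\mathcal A_{i,\alpha}$ as follows. It samples each arm $\lceil\sqrt T\rceil$ times and finds the empirical best arm $j$. If $j=i$, it returns $i$. Otherwise it divides the remaining budget between $i$ and $j$ in proportions $\alpha$ and $1-\alpha$, and returns the arm whose new samples have the larger mean.

**Lemma 3.** *$\mathcal A_{i,\alpha}$ is consistent, and its rate is at least $f_\alpha(\mu_{(1)},\mu_{(2)})$ whenever $i$ is the best arm of $\mu$.*

These algorithms act on a prediction of the best arm; see arXiv:2612.46213 for BAI with predictions. We use them only for upper bounds and claim no novelty for them.

## 3 Optimality almost nowhere

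**Theorem 4.** *Consider a comparison task in a non-Gaussian family.*

1. *For every consistent $\mathcal A$, the set $O_0(\mathcal A,H_c)$ has Hausdorff dimension at most $K-1$. In particular, $r_{\mathcal A}(\mu)<1/H_c(\mu)$ for almost every $\mu$.*
2. *For every prior $\Pi$ on $\mathcal D$ with a density, $\sup_{\mathcal A}\Pi(O_\varepsilon(\mathcal A,H_c))\to0$ as $\varepsilon\to0$, where the supremum is over consistent algorithms.*
3. *There is a smooth arc in $\mathcal D$ on which each consistent algorithm is optimal at no more than one point. The covering number $N_0(H_c)$ is the cardinality of the continuum.*

The dimension $K-1$ is attained in BAI: $\mathcal A_{i,\alpha}$ is optimal wherever $i$ is the best arm and $w(\mu_{(1)},\mu_{(2)})=\alpha$.

The obstruction appears on ordinary problems. Take two Bernoulli arms and apply Lemma 1 at $\lambda=(1/4,1/4)$. Optimality at $(0.3,0.2)$ requires $\omega_1<0.53$, while optimality at $(0.6,0.05)$ requires $\omega_1>0.55$. No consistent algorithm achieves both. For comparison, the construction of Degenne (2023) uses means of order $10^{-9}$.

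The nearest earlier result is that of Wang et al. (2024): for two Bernoulli arms, an algorithm that is never worse than uniform sampling is never better. Like them, we examine the allocation near a tie. Their theorem does not constrain algorithms that accept a loss somewhere, whereas Theorem 4 shows that no such loss buys optimality on a set of positive measure. Li and Wan (2026) prove that procedures which track the optimal static proportions have rate zero in several families. Theorem 4 places no condition on the sampling rule.

The proof starts with the fact that separates the Gaussian family from all others.

**Lemma 5.** *In a non-Gaussian family, the Jacobian determinant of $(u,v)\mapsto(x,w)$ is a real-analytic function on $\{u>v\}$ that is not identically zero.*

*Proof.* With $a=\xi(u)$ and $b=\xi(v)$, we have $x=(\phi(a)-\phi(b))/(a-b)$. So $x$ and $w$ are analytic, and $\nabla x\ne0$ by strict convexity. Each level set of $x$ is a connected curve: it is parametrized by the value $C$, which ranges over an interval with left endpoint 0. As $C\to0$ along the curve, both $a-\xi(x)$ and $\xi(x)-b$ are equivalent to $\sqrt{2C/\phi''(\xi(x))}$, so $w\to1/2$.

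If the Jacobian vanished identically, $w$ would be constant on each curve, hence equal to $1/2$ everywhere. That means $\phi(a)-\phi(b)=(a-b)\phi'(\frac{a+b}2)$ for all $a>b$. A Taylor expansion then gives $\phi'''\equiv0$. ∎

Thus $x$ and $w$ vary independently near almost every point. The next lemma shows that they cannot do so inside an optimality set.

**Lemma 6.** *Every point at which that Jacobian is nonzero has a neighborhood $V$, smooth coordinates $(p,q)$ on $V$ with $p+q=2x$, and a constant $L$ with the following property. Take two points $(u,v),(u',v')$ of $V$, let $y=(x+x')/2$, and let $\varepsilon\ge0$. Suppose that one $\alpha\in[0,1]$ satisfies*
$$\alpha\mathrm{KL}(y,u)+(1-\alpha)\mathrm{KL}(y,v)\ge(1-\varepsilon)C(u,v)\tag{4}$$
*and the same inequality for $(u',v')$. Then*
$$|p-p'|\le|q-q'|+L\sqrt\varepsilon.$$

*Proof.* Take a small relatively compact neighborhood $V$ on which $(x,w)$ are coordinates. There is a constant $L_0$ such that, on $V$ and for all $y$ in the convex hull of $x(V)$,
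$$\frac{\mathrm{KL}(y,x)+\varepsilon C}{\xi(u)-\xi(v)}\le L_0\big((y-x)^2+\varepsilon\big).$$
Let $t=(x'-x)/2$. By (1), the two hypotheses give
$$(\alpha-w)t\le L_0(t^2+\varepsilon),\qquad(w'-\alpha)t\le L_0(t^2+\varepsilon).$$
Adding them eliminates $\alpha$. With $z=w-L_0x$, the result is $(x'-x)(z'-z)\le4L_0\varepsilon$. For $p=x+z$ and $q=x-z$, this reads $(p-p')^2\le(q-q')^2+16L_0\varepsilon$. Take $L=4\sqrt{L_0}$. ∎

The last change of coordinates is the one by which Minty (1962) turns a monotone set into a Lipschitz graph. It remains to reduce a comparison task to two arms. The following lemma is proved in Appendix B.

**Lemma 7.** *In a comparison task, let $\mu^0$ have distinct means, and suppose that distinct pairs of arms have distinct Chernoff informations. There are arms $i,j$, an answer $a$, a number $\kappa>0$, a neighborhood $U\subset\mathcal D\setminus\mathcal D_a$ of $\mu^0$ and an interval $Y$ such that:*

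- *for $\mu\in U$, we have $\mu_i>\mu_j$, $\ 1/H_c(\mu)=C(\mu_i,\mu_j)$ and $x(\mu_i,\mu_j)\in Y$;*
- *for $y\in Y$, there is $\lambda\in\mathrm{cl}(\mathcal D_a)$ with $\lambda_i=\lambda_j=y$ and $\mathrm{KL}(\lambda_k,\mu_k)\le(1-\kappa)/H_c(\mu)$ for all $k\notin\{i,j\}$ and all $\mu\in U$.*

*Proof of Theorem 4.* Call $\mu^0$ *generic* if it satisfies the hypothesis of Lemma 7 and the Jacobian of Lemma 5 is nonzero at every pair of its means. The other points lie in finitely many hyperplanes and zero sets of nonzero analytic functions on chambers. They form a set of Hausdorff dimension at most $K-1$.

Fix a generic $\mu^0$. Shrink the neighborhood $U$ of Lemma 7 so that $(\mu_i,\mu_j)$ stays in the set $V$ of Lemma 6, and so that $p$, $q$ and the other $K-2$ means are bounded bi-Lipschitz coordinates on $U$.

Let $\varepsilon<\kappa$ and let $\mu,\mu'\in S:=U\cap O_\varepsilon(\mathcal A,H_c)$. Apply Lemma 1 at the point $\lambda$ that Lemma 7 gives for $y=(x+x')/2$. The $\omega$-average of the divergences $\mathrm{KL}(\lambda_k,\mu_k)$ is at least $(1-\varepsilon)/H_c(\mu)$, and those with $k\notin\{i,j\}$ are strictly below that value. Hence $\omega_i+\omega_j>0$, and $\alpha=\omega_i/(\omega_i+\omega_j)$ satisfies (4). The same $\alpha$ works for $\mu'$, so Lemma 6 applies to every two points of $S$.

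If $S$ is nonempty, set $F(q)=\inf_{\mu'\in S}\big(p(\mu')+|q-q(\mu')|\big)$. This function is 1-Lipschitz, and
$$S\subset\{F(q)\le p\le F(q)+L\sqrt\varepsilon\}.\tag{5}$$

For $\varepsilon=0$, the right side is a Lipschitz hypersurface. Countably many sets $U$ cover the generic points, which proves the first claim.

For $0<\varepsilon<\kappa$, (5) bounds the volume of $S$ by a multiple of $\sqrt\varepsilon$ that does not depend on $\mathcal A$. Finitely many sets $U$ carry all but an arbitrarily small part of $\Pi$. The second claim follows by absolute continuity.

Finally, let $p$ vary with all other coordinates fixed. By (5), this arc meets each set $O_0(\mathcal A,H_c)$ at most once, so a continuum of algorithms is needed. By Theorem 2, one algorithm per problem suffices. ∎

## 4 The number of algorithms in best arm identification

### 4.1 Non-Gaussian arms

Theorem 4 gives $N_0(H_c)$, and also $N_0(H_{sp})$ when $K=2$. With more arms, the static oracle is a strictly weaker benchmark and its covering number is smaller.

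**Theorem 8.** *In BAI with $K\ge3$ non-Gaussian arms, $N_0(H_{sp})$ is countably infinite. Moreover, $N_\varepsilon(H_{sp})\ge c/\sqrt\varepsilon$ for $0<\varepsilon\le1/4$, where $c>0$ depends only on the family.*

When the means lie in a compact interval, we obtain the exact order of the covering number of $H_c$ in both $K$ and $\varepsilon$.

**Theorem 9.** *Fix a non-Gaussian family and a compact interval $J\subset\mathcal M$ with nonempty interior. There are $c,c'>0$ such that for all $K\ge2$ and $0<\varepsilon\le1/K^2$, the least number of consistent BAI algorithms whose sets $O_\varepsilon(\mathcal A,H_c)$ cover $\mathcal D\cap J^K$ lies between $cK/\sqrt\varepsilon$ and $c'K/\sqrt\varepsilon$.*

Both theorems are proved in Appendix C.1. For two Bernoulli arms with means in $J$, the best collection of $m$ algorithms therefore loses a factor $1+\Theta(m^{-2})$. A grid of $m$ static allocations already achieves that order, so adaptivity cannot improve it.

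### 4.2 Gaussian arms

Write $e_k$ for the unit vectors. Let $\Delta_k=\mu_{(1)}-\mu_{(k)}$ be the sorted gaps and let $\Delta=\Delta_2$. Then $H_c=8/\Delta^2$. By (2), $H_{sp}$ is the minimum of $\sum_kn_k$ over positive $n_k$ with $1/n_1+1/n_k\le\Delta_k^2/2$ for all $k\ge2$. Consequently
$$\frac8{\Delta^2}+\sum_{k\ge3}\frac2{\Delta_k^2}\ \le\ H_{sp}\ \le\ \frac8{\Delta^2}+\sum_{k\ge3}\frac2{\Delta_k^2-\Delta^2/2},\tag{6}$$
where the upper bound uses $n_1=n_2=4/\Delta^2$. The same program gives $H_{sp}(e_k)=2(1+\sqrt{K-1})^2\le4K$.

**Theorem 10.** *In BAI with $K\ge3$ Gaussian arms,*
$$N_0(H_c)=K\qquad\text{and}\qquad K-1\le N_0(H_{sp})\le K.$$
*For $K=3$, $N_0(H_{sp})=3$.*

Goldberger (2026) gives $N_0(H_{sp})\ge2$. Theorem 10 says that a hint which lets a consistent algorithm match the static oracle must take at least $K-1$ values. A hint with $K$ values could name the best arm.

The lower bound comes from graph coloring. For $\sigma\in\mathcal D$, define the *slack* $\eta(\sigma)=1-H_c(\sigma)/H_{sp}(\sigma)$. If $\sigma$ has best arm $i$ and a unique second best arm $j$, write $\sigma\to\sigma'$ when $i^\star(\sigma')\notin\{i,j\}$ and
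$$\max\Big\{\sum_k\omega_k\sigma_k'^2:\ \omega\text{ a probability vector},\ \omega_i+\omega_j\ge1-\eta(\sigma)\Big\}<\frac2{H_{sp}(\sigma')}.$$

**Lemma 11.** *For any finite subset of $\mathcal D$, $N_0(H_{sp})$ is at least the chromatic number of the graph that $\to$ defines on it.*

*Proof.* Let $\sigma\to\sigma'$, and suppose that $O_0(\mathcal A,H_{sp})$ contains $s\sigma$ and $s'\sigma'$, with $s,s'>0$. Obtain $\lambda$ from $\sigma$ by replacing $\sigma_i$ and $\sigma_j$ with their average. Apply Lemma 1 at $s\lambda\in\mathrm{cl}(\mathcal D_j)$. The problem $s\sigma$ gives $\omega_i+\omega_j\ge1-\eta(\sigma)$. The problem $s'\sigma'$ gives
$$\frac2{H_{sp}(\sigma')}\le\sum_k\omega_k\Big(\sigma'_k-\frac s{s'}\lambda_k\Big)^2.$$
This is impossible once $s'/s$ is large enough.

Now take a finite cover. For each integer $s\ge1$, color each vertex $\sigma$ by an algorithm whose optimality set contains $s\sigma$. Some coloring occurs for infinitely many $s$, and by the first paragraph it is proper. ∎

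*Proof of Theorem 10.* Since $w\equiv1/2$, Lemma 3 shows that the $K$ algorithms $\mathcal A_{i,1/2}$ cover $\mathcal D$ for $H_c$, and hence for $H_{sp}$.

For the lower bound on $N_0(H_c)$, consider the $K$ problems $k e_k$. Given $k<l$, choose a third arm $j$ and apply Lemma 1 at $\frac k2(e_k+e_j)\in\mathrm{cl}(\mathcal D_j)$. Optimality at $ke_k$ forces $\omega_k+\omega_j=1$. The rate at $le_l$ is then at most $k^2/8<l^2/8$. So no algorithm is optimal at two of these problems.

We turn to $H_{sp}$. For a pair $P=\{i<j\}$ and $\theta\in(0,1)$, let $\sigma^{P,\theta}=(1+\theta)e_i+(1-\theta)e_j$. By (6),
$$\frac2{H_{sp}(\sigma^{P,\theta})}\ge\theta^2(1-K\theta^2),\qquad\eta(\sigma^{P,\theta})\le K\theta^2.\tag{7}$$
Restrict $\theta$ to $\{(4K)^{-1},\dots,(4K)^{-n}\}$. We obtain two kinds of edges.

- If $P\cap P'=\emptyset$ and $\theta<\theta'$, then $\sigma^{P,\theta}\to\sigma^{P',\theta'}$, because $K\theta^2(1+\theta')^2\le\theta'^2/(8K)<\theta'^2(1-K\theta'^2)$.
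- If $k\notin P$, then $\sigma^{P,\theta}\to e_k$, because $K\theta^2<1/(2K)$.

By Lemma 11, these problems have a proper coloring with $m=N_0(H_{sp})$ colors. If $n>m^{\binom K2}$, two values of $\theta$ induce the same coloring of the pairs $P$. In that coloring, disjoint pairs have different colors.

Give the pair $\{k,K+1\}$ the color of $e_k$. All pairs in $\{1,\dots,K+1\}$ are now colored, and disjoint pairs still have different colors. The Kneser graph on the $b$-subsets of an $a$-set has chromatic number $a-2b+2$ for $a\ge2b$ (Lovász, 1978). With $a=K+1$ and $b=2$, we get $m\ge K-1$.

For $K=3$, Appendix C.2 exhibits a cycle of length five, which gives $m\ge3$. ∎

The need for order $K$ algorithms arises only at very high precision.

**Theorem 12.** *There are absolute constants $c,c'>0$ such that in BAI with $K\ge3$ Gaussian arms, for $0<\varepsilon\le1/8$,*
$$c\min\{K,\log(1/\varepsilon)\}\ \le\ N_\varepsilon(H_{sp})\ \le\ \min\{K,\ c'(\log K)^3\log(1/\varepsilon)\}.$$

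The proof is in Appendix C.3. The dependence on $\varepsilon$ is logarithmic here, while Theorem 8 makes it at least $\varepsilon^{-1/2}$ in every other family.

## 5 Conclusion

Outside the Gaussian family, the absence of a complexity in comparison tasks is not caused by a few extreme problems. Every consistent algorithm misses the best rate almost everywhere, and no countable collection of algorithms repairs this. In Gaussian BAI a finite collection suffices, but it must be almost as large as the set of answers.

Some gaps remain. For $K\ge4$ Gaussian arms, we do not know whether $N_0(H_{sp})$ is $K-1$ or $K$. The bounds of Theorem 12 differ by a factor of order $(\log K)^3$. We also do not know whether the upper bound of Theorem 9 holds for Bernoulli means ranging over all of $(0,1)$.

## References

- J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.
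- A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
- J. L. Carter and M. N. Wegman. Universal classes of hash functions. *J. Comput. System Sci.*, 1979.
- R. Degenne. On the existence of a complexity in fixed budget bandit identification. COLT, 2023.
- P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. Winter Simulation Conference, 2004.
- M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- M. Khair and J. Komiyama. Rethinking Successive Rejects algorithms. arXiv:2610.22051, 2026.
- J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. NeurIPS, 2022.
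- Z. Li and Y. Wan. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.
- L. Lovász. Kneser's conjecture, chromatic number, and homotopy. *J. Combin. Theory Ser. A*, 1978.
- G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- C. Qin. Open problem: optimal best arm identification with fixed-budget. COLT, 2022.
- P.-A. Wang, K. Ariu and A. Proutiere. On universally optimal algorithms for A/B testing. ICML, 2024.
- *What does it cost to trust a prediction? An efficient frontier for best-arm identification with advice.* arXiv:2612.46213.

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** First let $\lambda\in\mathcal D_a$, and let $N_{T,k}$ count the samples of arm $k$. The data processing inequality for the event $\{\hat i_T=a\}$ gives
$$\mathbb P_\lambda(\hat i_T=a)\log\frac1{\mathbb P_\mu(\hat i_T=a)}-\log2\le\sum_k\mathbb E_\lambda[N_{T,k}]\,\mathrm{KL}(\lambda_k,\mu_k).$$
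The first probability tends to 1, and the event is an error under $\mu$. Divide by $T$ and pass to a subsequence along which $\mathbb E_\lambda[N_T]/T$ converges. The limit $\omega$ does not depend on $\mu$.

For $\lambda\in\mathrm{cl}(\mathcal D_a)$, take points of $\mathcal D_a$ that tend to $\lambda$, and a limit point of their vectors $\omega$. ∎

**Proof of Theorem 2.** Let $E$ be the infimum in the statement. Lemma 1 shows that no consistent algorithm has a rate above $E$ at $\mu$.

For the converse, consider the following algorithm. Sample each arm $\lceil\sqrt T\rceil$ times, obtaining empirical means $\hat\lambda$. Spend the remaining $n=T-o(T)$ samples on an arm $k$ that maximizes $\mathrm{KL}(\hat\lambda_k,\mu_k)$, and let $\bar X$ be their mean. Return $i^\star(\hat\lambda)$ if $\mathrm{KL}(\bar X,\mu_k)\ge E$, and $i^\star(\mu)$ otherwise. At the endpoints of $\mathcal M$, the divergence is defined as a limit.

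Under $\mu$, the Chernoff bound shows that the error probability is at most $2e^{-nE}$. Under any $\lambda\in\mathcal D$, we have $i^\star(\hat\lambda)=i^\star(\lambda)$ with probability tending to 1. This proves consistency when $i^\star(\lambda)=i^\star(\mu)$.

If $\lambda\in\mathrm{Alt}(\mu)$, then $\max_k\mathrm{KL}(\lambda_k,\mu_k)>E$, since $\mathrm{Alt}(\mu)$ is open and moving $\lambda$ towards $\mu$ strictly reduces this maximum. With probability tending to 1, the chosen arm attains the maximum and $\mathrm{KL}(\bar X,\mu_k)\ge E$. The algorithm is therefore consistent.

To prove (3), we use the following fact.

(∗) *Nonempty compact intervals $I_k$ contain points $\lambda_k$ weakly ordered according to $\pi$ if and only if $\max I_k\ge\min I_l$ whenever $\pi$ puts $k$ above $l$.*

Necessity is clear. For sufficiency, let $\lambda_k$ be the largest value of $\min I_l$ over $l=k$ and the arms $l$ below $k$.

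By continuity, $E$ is also the infimum over the closed chambers with a wrong answer. Projecting each $\lambda_k$ on $[\min_l\mu_l,\max_l\mu_l]$ preserves weak orderings and does not increase the divergences. We can therefore apply (∗) to
$$I_k(c)=\{y\in[\min_l\mu_l,\max_l\mu_l]:\ \mathrm{KL}(y,\mu_k)\le c\}.$$
The condition $\max I_k(c)\ge\min I_l(c)$ is automatic if $\mu_k\ge\mu_l$. Otherwise it is equivalent to $c\ge C(\mu_l,\mu_k)$. This proves (3). ∎

**Proof of Lemma 3.** With probability tending to 1, the first phase selects the best arm, and that arm wins the duel if there is one. This gives consistency. If $i$ is the best arm, an error requires it to lose a duel with $T-o(T)$ fresh samples. By (2), the rate is at least $\min_{j\ne i}f_\alpha(\mu_i,\mu_j)=f_\alpha(\mu_{(1)},\mu_{(2)})$. ∎

## Appendix B. Proofs for Section 3

**Proof of Lemma 7.** Let $\pi$ attain the minimum in (3) at $\mu^0$, let $a$ be its answer, and let $(i,j)$ attain the inner maximum. Thus $\mu^0_i>\mu^0_j$ and $\pi$ puts $j$ above $i$. The order of the means and the order of the Chernoff informations are constant near $\mu^0$. Hence $1/H_c(\mu)=C(\mu_i,\mu_j)$ near $\mu^0$.

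Let $x^0=x(\mu_i^0,\mu_j^0)$. Choose a positive $c<C(\mu^0_i,\mu^0_j)$ that exceeds:

- the Chernoff information of every other pair reversed by $\pi$;
- $\mathrm{KL}(x^0,\mu^0_k)$ for every $k$ with $\mu^0_j<\mu^0_k<\mu^0_i$.

This is possible because all these numbers are strictly below $C(\mu^0_i,\mu^0_j)$.

We check the condition of (∗) for $I_i=I_j=\{y\}$ and, for the other arms, the intervals $I_k=I_k(c)$ defined at $\mu^0$. Between two arms outside $\{i,j\}$, it holds by the choice of $c$.

Suppose that $\pi$ puts an arm $k\notin\{i,j\}$ above $i$ or $j$. It then puts $k$ above $i$. We have $\mu^0_k>\mu^0_j$, since otherwise $(i,k)$ would be a reversed pair with a larger Chernoff information than $(i,j)$. So either $\mu^0_k>\mu^0_i$, or $x^0$ is in the interior of $I_k$. In both cases $\max I_k>x^0$. Symmetrically, $\min I_k<x^0$ if $\pi$ puts $k$ below $i$ or $j$.

The condition of (∗) thus holds for all $y$ in an open interval $Y$ around $x^0$. It yields $\lambda\in\mathrm{cl}(\mathcal D_a)$ with $\lambda_i=\lambda_j=y$ and $\mathrm{KL}(\lambda_k,\mu^0_k)\le c$ for the other arms. These $\lambda_k$ lie in a fixed compact interval. Uniform continuity gives $\kappa$ and $U$. ∎

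## Appendix C. Proofs for Section 4

### C.1 Non-Gaussian arms

In both proofs, $V$ is a neighborhood given by Lemma 6, and $\Sigma\subset V$ is a compact arc of positive length on which $q$ is constant. The coordinate $x=(p+q)/2$ parametrizes $\Sigma$.

**Proof of Theorem 8.** *Upper bound.* A maximizer of (2) has positive weights, so for $K\ge3$ its two best arms have total weight less than 1. Taking $y=x(\mu_{(1)},\mu_{(2)})$ in (2) gives $1/H_{sp}(\mu)<C(\mu_{(1)},\mu_{(2)})$. By Lemma 3 and the continuity of $f_\alpha$ in $\alpha$, the algorithms $\mathcal A_{i,\alpha}$ with rational $\alpha$ cover $\mathcal D$.

*Lower bound.* For fixed $v$, we have $\mathrm{KL}(v,b)\to\infty$ as $b\to\inf\mathcal M$. Indeed, if $\xi(b)$ has a finite limit, then $\phi(\xi(b))\to\infty$ by regularity. Otherwise, the strictly convex function $\xi\mapsto\phi(\xi)-\xi v$ has a minimum and so tends to infinity as $\xi\to-\infty$.

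We can thus choose $b$, below all the means in $V$, such that $\frac\varepsilon{K-2}\mathrm{KL}(v,b)\ge C(u,v)$ on $\Sigma$. Consider the problems $\mu=(u,v,b,\dots,b)$ with $(u,v)\in\Sigma$. In (2), give the first two arms weights $(1-\varepsilon)w$ and $(1-\varepsilon)(1-w)$, and each other arm weight $\varepsilon/(K-2)$.

The term $k=2$ equals $(1-\varepsilon)C$. For $k\ge3$ and $y\ge v$, the bracket is at least $C$ by the choice of $b$. For $y\le v$, it is at least $(1-\varepsilon)w\,\mathrm{KL}(v,u)\ge(1-\varepsilon)C$, by (1) with $\alpha=w$ and $y=v$. Hence $1/H_{sp}(\mu)\ge(1-\varepsilon)C$.

Suppose that two of these problems lie in $O_\varepsilon(\mathcal A,H_{sp})$. Then $\mathcal A$ has rate at least $(1-2\varepsilon)C$ on each. Lemma 1 at $(y,y,b,\dots,b)\in\mathrm{cl}(\mathcal D_2)$, with $y=(x+x')/2$, gives (4) for both problems with $2\varepsilon$ in place of $\varepsilon$. So $|p-p'|\le L\sqrt{2\varepsilon}$.

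Covering $\Sigma$ therefore takes at least $c/\sqrt\varepsilon$ algorithms. Since $N_0\ge N_\varepsilon$ for every $\varepsilon$, the number $N_0(H_{sp})$ is infinite. ∎

**Proof of Theorem 9.** *Upper bound.* Let $v_-$ and $v_+$ be the smallest and largest variances for means in $J$, and let $d=\xi(u)-\xi(v)$. We have $|\partial_\alpha^2f_\alpha|\le v_+d^2$ and $C\ge f_{1/2}\ge v_-d^2/8$. Therefore
$$f_\alpha\ge C\Big(1-4\frac{v_+}{v_-}(\alpha-w)^2\Big).$$
By Lemma 3, it suffices to take the algorithms $\mathcal A_{i,\alpha}$ for all $i$ and for $\alpha$ in a grid of $O(\varepsilon^{-1/2})$ points.

*Lower bound.* By Lemma 5, we can take $V\subset J^2$. Shrink it so that any two of its points satisfy $\mathrm{KL}(v,v')\le C(u',v')/2$ and $\xi(x)-\xi(v')\ge c_1$, for some $c_1>0$. Let $B$ bound the divergences between points of $J$.

To a point $(u,v)\in\Sigma$ and a label $k\in\{1,\dots,K-1\}$, associate the problem with mean $u$ on arm $k$ and mean $v$ on all other arms. Suppose that two such problems $\mu,\mu'$, with $x<x'$, lie in $O_\varepsilon(\mathcal A,H_c)$. Let $k$ be the label of $\mu$.

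If the labels are equal, apply Lemma 1 at the point of $\mathrm{cl}(\mathcal D_K)$ with mean $y=(x+x')/2$ on arms $k$ and $K$, and mean $v$ elsewhere. For each of the two problems, the other arms have divergence at most half of its Chernoff information. As in the proof of Theorem 4, we obtain (4) for both. Hence $x'-x\le L\sqrt\varepsilon/2$.

If the labels differ, use the same point with $y=x$. The problem $\mu$ gives $\omega_k+\omega_K\ge1-\varepsilon$. Both of these arms have mean $v'$ under $\mu'$. Writing $C'=C(u',v')=\mathrm{KL}(x',v')$, we get
$$C'-\varepsilon B\le r_{\mathcal A}(\mu')\le\mathrm{KL}(x,v')+\varepsilon B\le C'-c_1(x'-x)+\varepsilon B.$$
Hence $x'-x\le2B\varepsilon/c_1$.

Fix $c_2>\max\{L,2B/c_1\}$. Place points on $\Sigma$ with spacing $h=c_2\sqrt\varepsilon/K$ in $x$, and assign the labels cyclically. We have $(K-1)h>L\sqrt\varepsilon/2$. Since $\varepsilon\le K^{-2}$, we also have $h>2B\varepsilon/c_1$. No optimality set contains two of these problems, and there are at least $cK/\sqrt\varepsilon$ of them. ∎

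### C.2 Three Gaussian arms

Let $\sigma_{ij}(g)$ have mean $1+g/2$ on arm $i$, mean $g/2$ on arm $j$, and mean $-g/2$ on the third arm. In particular $\sigma_{ij}(0)=e_i$. Inequality (6) and the value of $H_{sp}(e_i)$ give the following bounds.

| $g$ | $1$ | $1/2$ | $1/3$ | $0$ |
|---|---|---|---|---|
| Lower bound on $2/H_{sp}$ | $7/30$ | $7/32$ | $23/110$ | $3-2\sqrt2$ |
| Upper bound on $\eta$ | $1/15$ | $1/8$ | $9/55$ | not used |

Suppose that arm $k$ is not among the two best arms of $\sigma$. Then $\sigma\to\sigma_{kl}(g)$ as soon as
$$g^2/4+\eta(\sigma)(1+g)<2/H_{sp}(\sigma_{kl}(g)).$$
The inequalities $\frac{13}{80}<\frac7{32}$, $\frac7{36}<\frac{23}{110}$ and $\frac9{55}<3-2\sqrt2$ give the path
$$\sigma_{13}(1)\to\sigma_{21}(\tfrac12)\to\sigma_{32}(\tfrac13)\to e_1.$$
Since $\frac7{60}<\frac{23}{110}$, we also have $\sigma_{13}(1)\to\sigma_{23}(\frac13)\to e_1$. The two paths form a cycle of length five. Lemma 11 gives $N_0(H_{sp})\ge3$. ∎

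### C.3 Proof of Theorem 12

**Lower bound.** Fix $n=\lfloor K/2\rfloor$ disjoint pairs of arms, and let $R=\lfloor\log_2(1/(4\varepsilon))\rfloor\ge1$. For levels $\ell=1,\dots,R$, define $\theta_\ell>0$ by $K\theta_\ell^2=2^\ell\varepsilon\le1/4$. Set $s_1=1$ and $s_\ell=4s_{\ell-1}/\theta_\ell$. We bound the number of the $nR$ problems $s_\ell\sigma^{P,\theta_\ell}$ that one set $O_\varepsilon(\mathcal A,H_{sp})$ can contain.

Let $(P_0,\ell_0)$ index a problem of lowest level in that set, with $P_0=\{i<j\}$. Apply Lemma 1 at $s_{\ell_0}(e_i+e_j)\in\mathrm{cl}(\mathcal D_j)$. By (7), the weight of $\omega$ outside $P_0$ is at most $K\theta_{\ell_0}^2+\varepsilon\le2K\theta_{\ell_0}^2$.

Suppose that the set also contains the problem indexed by $(P,\ell)$, with $P\ne P_0$ and $\ell>\ell_0$. Write $\omega(P)$ for the weight of $P$. Using (7) and $(1+\theta_\ell)^2\le2$,
$$\tfrac{21}{32}s_\ell^2\theta_\ell^2\le2r_{\mathcal A}(s_\ell\sigma^{P,\theta_\ell})\le s_{\ell_0}^2+2\omega(P)s_\ell^2.$$
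Since $s_{\ell_0}\le s_\ell\theta_\ell/4$, we get $\omega(P)\ge\theta_\ell^2/4$.

Let $\ell(P)$ be the highest level in the set for such a pair $P$. Summing over these pairs gives $\sum_P2^{\ell(P)-\ell_0}\le8K$, and so $\sum_P(\ell(P)-\ell_0)\le4K$. There are also at most $R$ problems with pair $P_0$ and at most $n$ with level $\ell_0$. The set thus contains at most $R+n+4K\le R+13n$ problems. It follows that
$$N_\varepsilon(H_{sp})\ge\frac{nR}{R+13n}\ge\frac{\min\{n,R\}}{14}.$$

**Upper bound.** The bound $K$ is in Theorem 10. For the other bound, set $\Lambda=8(\frac12+\sum_{k=2}^K\frac1k)$. On at most $K$ Gaussian arms with unit variance, Successive Rejects (Audibert et al., 2010) has rate at least $1/(\Lambda H_1)$, where $H_1$ is the sum of the inverse squared gaps of the suboptimal arms. This form of the bound is in Section 3 of Khair and Komiyama (2026).

We run it on subsets of arms chosen by hashing, in the spirit of Carter and Wegman (1979). Let $Q=\lceil2\Lambda\rceil+3$ and $n=\lceil6Q\log K\rceil$. There are maps $h_1,\dots,h_n$ from the arms to $\{1,\dots,Q\}$ such that any two arms collide under at most $2n/Q$ of them. Indeed, for independent uniform maps, a given pair violates this with probability at most $e^{-n/(3Q)}\le K^{-2}$. Call the nonempty level sets of these maps *buckets*. There are at most $nQ=O((\log K)^3)$ buckets.

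Fix $\mu$, number its arms by decreasing mean, and let $G=\sum_{k\ge3}\Delta_k^{-2}$. Let $B$ be the bucket of arm 1 under a map chosen uniformly among $h_1,\dots,h_n$. Then
$$\mathbb E\Big[\mathbf 1\{2\in B\}+\frac\Lambda G\sum_{k\in B,\,k\ge3}\Delta_k^{-2}\Big]\le\frac{2(1+\Lambda)}Q<1.$$
So some bucket contains arm 1, excludes arm 2, and has $H_1\le G/\Lambda$. On that bucket, Successive Rejects has rate at least $1/G$.

Let $\delta=\varepsilon/4$. For each bucket $B$ and each $\beta\in\{2^{-1},\dots,2^{-\lceil\log_2(1/\delta)\rceil}\}$, define an algorithm with three phases, each using fresh samples.

1. Sample all arms uniformly with budget $\delta T$, and keep the empirical best arm.
2. Run Successive Rejects on $B$ with budget $(1-\delta)\beta T$, and keep its answer.
3. Split the remaining budget equally between the two kept arms, and return the empirically better one. If the two arms coincide, return that arm.

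There are $O((\log K)^3\log(1/\varepsilon))$ such algorithms. Phases 1 and 3 make each of them consistent.

With the bucket found above, an error at $\mu$ requires a failure in phase 2 or phase 3. The rate is therefore at least
$$(1-\delta)\min\{\beta/G,\ (1-\beta)\Delta^2/8\}.$$
Let $H'=8/\Delta^2+2G$, which is at most $H_{sp}(\mu)$ by (6), and let $\gamma=2G/H'\in(0,1)$. Choose the smallest available $\beta\ge\gamma/2$. Then $\beta/G\ge1/H'$. We also have $\beta\le\max\{\gamma,\delta\}$, so
$$(1-\beta)\frac{\Delta^2}8\ge(1-\delta)(1-\gamma)\frac{\Delta^2}8=\frac{1-\delta}{H'}.$$
The rate at $\mu$ is at least $(1-\delta)^2/H_{sp}(\mu)\ge1/((1+\varepsilon)H_{sp}(\mu))$. ∎
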